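# A Short Proof of Consistency for the Optimal Computing Budget Allocation Tree Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fu and Xu proposed a tree policy for Monte Carlo Tree Search based on Optimal Computing Budget Allocation (OCBA). Their main theorem states that the value estimates converge to the optimal values at every node. We prove it by one backward induction along a fixed sample path. The only limit theorem used is the strong law of large numbers, and the only properties of the OCBA weights used are continuity and positivity. The proof needs no posterior probabilities, tail estimates or one-stage convergence theorem. It applies beyond normal rewards and also gives the limiting sampling proportions.

## I. Introduction

A planner has a simulator of a finite-horizon Markov Decision Process (MDP) and must choose a first action. Monte Carlo Tree Search (MCTS) estimates the value of each action from simulated paths, and a *tree policy* decides which paths are simulated. The basic requirement on a tree policy is consistency: as the budget grows, the estimates should converge to the optimal values.

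MCTS goes back to [2]–[4], and its usual tree policies come from bandit algorithms. Li, Fu and Xu [1] use the OCBA rule of [5] instead. At each node, their algorithm OCBA-MCTS computes a target number of samples for every action and samples the action furthest below its target. Their main result is consistency [1, Theorem 1], accompanied by correctness of the selected action [1, Theorem 2]. All our references to [1] are to its arXiv version of September 2020.

The difficulty is to show that no action is abandoned, since there is no exploration bonus. [1] proves a one-stage lemma using the Bonferroni inequality, normal posteriors and a case analysis, and then applies it at every node. Two steps are left unjustified. First, the equations defining the targets are applied to the actual counts, which need not satisfy them. Second, the lemma concerns independent and identically distributed (i.i.d.) samples, whereas samples at inner nodes contain changing value estimates. [6] examines the effect of this dependence on variance estimation and cites [1] for consistency. [7] states a consistency result for a related tree policy and defers the proof.

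The closest complete results concern one stage with i.i.d. normal samples. Wu and Zhou [8, Proposition 3.1] treat three other implementations of OCBA. They first prove infinite sampling and then, separately, convergence of the proportions. Li and Gao [9, Theorem 3.1] treat the implementation used in [1]. Neither result applies to the inner nodes of a tree.

We use three existing ideas. The observation that the estimated weights have positive limits even if some action is abandoned is in [8]. Our counting lemma is an elementary form of the tracking arguments in [10] and [11, Lemma 17]. Backward induction is the standard way to analyze such backups, and [12] proves almost sure convergence for closely related ones. No result of these papers is assumed here.

This paper makes two contributions.

1. It arranges these ideas into a short and complete proof for the tree. We show that the sample means at a node converge *before* asking which actions are sampled. A single counting inequality then gives both infinite sampling and the limiting proportions. The dependence between samples enters only as the average of a sequence tending to zero.
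2. It shows that the normality assumptions of [1] serve only to give finite means and to exclude ties.

Sections II and III fix the model and the algorithm. Section IV states the results, and Section V concludes. The whole proof is in Appendix A. Appendix B gives two optional extensions.

## II. Problem Formulation

The MDP has finitely many states and actions and horizon $H$. A state node $\mathbf x=(x,i)$ consists of a state and a stage, and nodes at stage $H$ are terminal. Taking action $a\in A_{\mathbf x}$ at a nonterminal node produces a reward $R(\mathbf x,a)$ and a node $\mathbf y$ at the next stage. The two may be dependent. The values of $\mathbf y$ with positive probability are the *successors* of $(\mathbf x,a)$. We consider only nodes reachable from the root $\mathbf x_0$.

Set $V^*=0$ at terminal nodes, and elsewhere define

$$
\hat Q(\mathbf x,a)=R(\mathbf x,a)+V^*(\mathbf y),\qquad
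Q(\mathbf x,a)=\mathbb E[\hat Q(\mathbf x,a)],\qquad
V^*(\mathbf x)=\max_{a\in A_{\mathbf x}}Q(\mathbf x,a).
$$

We represent the simulator by attaching to each $(\mathbf x,a)$ an i.i.d. sequence $(R^t,\mathbf y^t)_{t\ge1}$ of rewards and successors. The $t$-th selection of $(\mathbf x,a)$ uses the $t$-th pair. These sequences and the remaining randomness of the algorithm are mutually independent.

In the *normal model* of [1], the means $\mu(\mathbf x,a)$ have independent, nondegenerate normal priors. Given these means, $\hat Q(\mathbf x,a)$ is normal with mean $\mu(\mathbf x,a)$ and known variance $\sigma^2(\mathbf x,a)>0$. We need only the following conditions.

**(A1)** Each reward $R(\mathbf x,a)$ is integrable and has no atoms.

**(A2)** At each node $\mathbf x$, the values $Q(\mathbf x,a)$, $a\in A_{\mathbf x}$, are distinct.

The normal model satisfies both for almost every draw of the means. Indeed, $R=\hat Q-V^*(\mathbf y)$ is integrable, and

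$$
\mathbb P(R=r)\le\sum_{\mathbf z}\mathbb P\big(\hat Q=r+V^*(\mathbf z)\big)=0,
$$

where the sum is over successors. Also, the values $Q(\mathbf x,a)=\mu(\mathbf x,a)$ are independent continuous random variables, so they are almost surely distinct. An almost sure statement proved under (A1) and (A2) therefore holds in the normal model, by integration over the prior.

**Remark 1.** We have made explicit three conventions of [1]. The variances are positive, since the allocation divides by them. The priors are independent, as [1] takes them to be when it adds posterior variances. Finally, $Q$ and $V^*$ are the values of the MDP actually being simulated. [1] also writes $Q$ for the prior mean, but the limit of a sample mean is the realized mean.

## III. Algorithm Description

### A. MCTS algorithm

Let $N(\mathbf x)$ and $N(\mathbf x,a)$ be visit counts. All estimates start at zero. Each of the $N$ rollouts has the following phases.

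*1) Selection and expansion.* The path starts at the root. If an action at the current node has fewer than $n_0$ samples, where $n_0\ge2$, one such action is chosen at random and the path ends at its sampled successor. This is called an *expansion*. Otherwise, the rule in Section III-B chooses an action and the path continues. The path also ends at a terminal node.

*2) Simulation.* The estimate $\hat V$ at the last node is replaced by a weighted average of its old value and a return simulated from that node. At terminal nodes it stays zero.

*3) Backpropagation.* The pairs $(\mathbf x,a)$ on the path are processed from last to first. At the $t$-th selection of $(\mathbf x,a)$, the updates are

$$
\hat Q^t=R^t+\hat V(\mathbf y^t),\qquad
\bar Q(\mathbf x,a)\leftarrow\frac1t\sum_{s=1}^t\hat Q^s, \tag{1}
$$

$$
\bar V(\mathbf x)\leftarrow\Big(1-\frac1{N(\mathbf x)}\Big)\bar V(\mathbf x)+\frac{\bar Q(\mathbf x,a)}{N(\mathbf x)}, \tag{2}
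$$

$$
\hat V(\mathbf x)\leftarrow(1-\alpha_{N(\mathbf x)})\bar V(\mathbf x)+\alpha_{N(\mathbf x)}\max_{a'}\bar Q(\mathbf x,a'). \tag{3}
$$

As in [1, Section III-B], the smoothing parameters satisfy $\alpha_n\in[0,1]$ and $\alpha_n\to1$.

### B. OCBA selection algorithm

Fix $\mathbf x$ and write $\sigma_a=\sigma(\mathbf x,a)$. For a vector $q=(q_a)$ with a unique largest coordinate $q_b$, put

$$
\beta_a=\frac{\sigma_a^2}{(q_b-q_a)^2}\quad(a\ne b),\qquad
\beta_b=\sigma_b\Big(\sum_{a\ne b}\frac{\beta_a^2}{\sigma_a^2}\Big)^{1/2},\qquad
w_a(q)=\frac{\beta_a}{\sum_{a'}\beta_{a'}}. \tag{4}
$$

If there is only one action, its weight is $1$. Just before the $n$-th choice of an action at $\mathbf x$, the counts $N(\mathbf x,a)$ sum to $n-1$. The solution of the allocation equations [1, (5)–(7)] is then $n\,w(\bar Q(\mathbf x,\cdot))$. The policy chooses a "most starving" action,

$$
\hat a\in\arg\max_a\big\{n\,w_a(\bar Q(\mathbf x,\cdot))-N(\mathbf x,a)\big\}. \tag{5}
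$$

Ties in (5) are broken by a fixed rule or at random.

## IV. Analysis of OCBA-MCTS

### A. Targets and counts

We need one fact about (4): *on the open set of vectors with a unique largest coordinate, $w$ is continuous and all its coordinates are positive.*

Positivity alone does not force exploration. Suppose that three actions start with equal counts, and that the weights in (5) alternate between $(0.8,0.1,0.1)$ and $(0.1,0.8,0.1)$. Then the first two actions are chosen in turn. At each step, the favored action is more than $0.3n$ below its target, while the other targets equal $0.1n$. The third action is never chosen again, although its target grows linearly. Our proof excludes such behavior by showing that the weights converge.

### B. Convergence analysis

**Theorem 1 (Asymptotic consistency).** *Assume the normal model, or more generally (A1) and (A2). Almost surely, OCBA-MCTS is well defined at every step and samples every state-action node infinitely often. Moreover, almost surely, for all $\mathbf x$ and $a\in A_{\mathbf x}$, as $N\to\infty$,*

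$$
\bar Q(\mathbf x,a)\to Q(\mathbf x,a),\qquad
\hat V(\mathbf x)\to V^*(\mathbf x),\qquad
\frac{N(\mathbf x,a)}{\sum_{a'}N(\mathbf x,a')}\to w_a(Q(\mathbf x,\cdot)).
$$

The first two limits are [1, Theorem 1].

Let $\hat a^*_{\mathbf x}$ maximize $\bar Q(\mathbf x,\cdot)$, and let $a^*_{\mathbf x}$ maximize $Q(\mathbf x,\cdot)$. Given the run, [1] considers posterior variables $\tilde Q(\mathbf x,a)$, which are normal with mean $\bar Q(\mathbf x,a)$ and variance $\sigma^2(\mathbf x,a)/N(\mathbf x,a)$. The Probability of Correct Selection (PCS) is the conditional probability that $\hat a^*_{\mathbf x}$ maximizes $\tilde Q(\mathbf x,\cdot)$. The next result contains [1, Theorem 2].

**Theorem 2 (Asymptotic correctness).** *In the setting of Theorem 1, almost surely, at every nonterminal node, $\hat a^*_{\mathbf x}=a^*_{\mathbf x}$ for all large $N$ and $\mathrm{PCS}\to1$.*

## V. Conclusion and Future Research

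OCBA-MCTS is consistent for a simple reason. Once the estimates below a node converge, each sample mean at that node converges, whether or not its action is still being sampled. The weights then have positive limits, and the counts follow them.

We have not addressed Theorems 3 and 4 of [1], which concern the quality of the target allocation. We also make no claim about a fixed MDP in which two actions at a node have exactly the same value. Such instances have probability zero in the normal model, but they arise in symmetric games and deserve separate study.

## Appendix A. Convergence Analysis

**Lemma 1 (No ties).** *Assume (A1). Almost surely, whenever $\bar Q(\mathbf x,a)$ is updated, its new value differs from $Q(\mathbf x,a')$ and from the current $\bar Q(\mathbf x,a')$ for every $a'\ne a$. In particular, (5) is defined whenever it is called.*

*Proof.* Stop the run if (5) is ever undefined. Fix $(\mathbf x,a)$ and $t$, and condition on every random input except the reward $R^t$ of this node. The conditional law of $R^t$ is its law given $\mathbf y^t$. This law has no atoms, by (A1) and because $\mathbf y^t$ takes finitely many values.

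The run does not use $R^t$ before the $t$-th update of $\bar Q(\mathbf x,a)$. The conditioning therefore fixes whether that update occurs, the other sample means at that moment, and the constant $c$ in the new value $c+R^t/t$. This value almost surely avoids any fixed finite set. A countable union over $(\mathbf x,a,t)$ proves the first assertion.

When (5) is called, all actions at the node have been sampled. Of any two sample means, the one updated later differs from the other. Hence the run is never stopped. ∎

**Lemma 2 (Counts follow weights).** *Let $a_1,a_2,\dots$ belong to a finite set, and let $N_n(a)$ count the occurrences of $a$ among the first $n$ terms. Suppose that, for all large $n$, $a_n$ maximizes $np_n(a)-N_{n-1}(a)$, where $p_n$ is a probability vector. Then, for every $a$,*

$$
\limsup_{n\to\infty}N_n(a)/n\le\limsup_{n\to\infty}p_n(a). \tag{6}
$$

*If $p_n\to p$, then $N_n/n\to p$.*

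*Proof.* The numbers $np_n(a)-N_{n-1}(a)$ sum to $1$, so the largest is positive. Fix $a$ and $c>\limsup p_n(a)$. After some time $m$, we can have $a_n=a$ only if $N_{n-1}(a)<cn$. Thus $N_n(a)\le\max\{m,cn+1\}$ for all $n$, which gives (6). If $p_n\to p$, then (6) for the other actions gives

$$
\liminf_{n\to\infty}N_n(a)/n\ge1-\sum_{a'\ne a}p(a')=p(a). \qquad ∎
$$

***Proof of Theorem 1.*** By the strong law of large numbers, almost surely each $(\mathbf x,a)$ satisfies

$$
\frac1t\sum_{s=1}^t\big(R^s+V^*(\mathbf y^s)\big)\to Q(\mathbf x,a), \tag{7}
$$

and each of its successors occurs infinitely often in $(\mathbf y^s)$. Fix an outcome on which these facts and Lemma 1 hold. The rest of the proof is deterministic.

Call a state node *recurrent* if it lies on infinitely many selected paths. There are at most $n_0\sum_{\mathbf x}|A_{\mathbf x}|$ expansions, so all but finitely many paths end at a terminal node. At a recurrent nonterminal node, therefore, all but finitely many visits choose an action and apply (1)–(3). In particular, every action there is sampled at least $n_0$ times.

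We show by backward induction on the stage that the conclusions hold at every recurrent node. At terminal nodes, $\hat V=V^*=0$. Let $\mathbf x$ be recurrent and nonterminal.

*Step 1: Each $\bar Q(\mathbf x,a)$ has a limit $q_a$.* If $a$ is sampled finitely often, then $q_a$ is its final sample mean. Otherwise, the finitely many successors of $(\mathbf x,a)$ are all recurrent. By induction, the error $e_t=\hat V(\mathbf y^t)-V^*(\mathbf y^t)$ in the $t$-th sample tends to zero, and hence so does its running average. By (1) and (7),

$$
\bar Q(\mathbf x,a)=\frac1t\sum_{s=1}^t\big(R^s+V^*(\mathbf y^s)\big)+\frac1t\sum_{s=1}^te_s\;\longrightarrow\;Q(\mathbf x,a).
$$

*Step 2: Every action is sampled infinitely often.* Each $q_a$ is a true value or a final sample mean, so the $q_a$ are distinct by (A2) and Lemma 1. By continuity, the weights in (5) converge to $w(q)$. By Lemma 2, the proportion of samples given to $a$ tends to $w_a(q)>0$. Thus every action is sampled infinitely often, and Step 1 gives $q=Q(\mathbf x,\cdot)$.

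*Step 3: The value estimate converges.* By (2), $\bar V(\mathbf x)$ is a convex combination of zero and past sample means at $\mathbf x$. These means converge, so $\bar V(\mathbf x)$ is bounded. Since $\alpha_n\to1$, (3) gives $\hat V(\mathbf x)\to\max_aQ(\mathbf x,a)=V^*(\mathbf x)$. This completes the induction.

The root is recurrent. By Step 2, every successor of an action at a recurrent node is recurrent. Hence all reachable nodes are recurrent. ∎

***Proof of Theorem 2.*** Theorem 1 and (A2) give $\hat a^*_{\mathbf x}=a^*_{\mathbf x}$ for all large $N$. Write

$$
\tilde Q(\mathbf x,a)=\bar Q(\mathbf x,a)+\frac{\sigma(\mathbf x,a)Z_a}{\sqrt{N(\mathbf x,a)}},
$$

where the $Z_a$ are standard normal variables independent of each other and of the run. For every value of $(Z_a)$, Theorem 1 gives $\tilde Q(\mathbf x,a)\to Q(\mathbf x,a)$. Thus $\hat a^*_{\mathbf x}$ eventually maximizes $\tilde Q(\mathbf x,\cdot)$. Bounded convergence with respect to $(Z_a)$ gives $\mathrm{PCS}\to1$. ∎

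## Appendix B. Two Extensions

The following extensions of Theorem 1 are separate from each other. Neither is needed above.

**Sample variances.** Suppose that the rewards also have finite variance, and that (4) uses the sample standard deviations $\hat\sigma_a$, as [1] suggests for practice. The conditioning in Lemma 1 also shows that $\hat Q^2\ne\hat Q^1$ almost surely. Hence $\hat\sigma_a>0$ whenever (5) is called.

If $a$ is sampled finitely often, then $\hat\sigma_a$ is eventually constant. Otherwise, by the triangle inequality, it differs from the sample standard deviation of the i.i.d. variables in (7) by at most $(t^{-1}\sum_{s\le t}e_s^2)^{1/2}$, which tends to zero. By the strong law for second moments, it therefore converges to the standard deviation of $\hat Q(\mathbf x,a)$, which is positive by (A1). The weights (4) are jointly continuous in the means and the positive standard deviations, so Step 2 applies as before.

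**Rewards with atoms.** Keep integrability, (A2) and fixed positive $\sigma_a$, but allow atoms. Sample means can now tie. When (5) is undefined, let the algorithm choose a least-sampled action. Only Step 2 needs a change.

Suppose that some action is sampled finitely often. Eventually every least-sampled action is of this kind, so the added rule is used only finitely often. If $q$ has a unique largest coordinate, Lemma 2 gives every action a positive share of the samples, a contradiction.

If $q$ has several largest coordinates, the gap between the two largest sample means tends to zero. By (4), the weight of every action that does not maximize $q$ tends to zero, and by (6) so does its share. By (A2), at most one maximizer of $q$ is sampled infinitely often. Hence the share of a single action $d$ tends to $1$. However, (4) always gives

$$
\frac{w_d}{\sigma_d}\le\sum_{a\ne d}\frac{w_a}{\sigma_a}\le\frac{1-w_d}{\min_a\sigma_a}.
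$$

Thus $w_d$ is bounded away from $1$, contradicting (6).

So every action is sampled infinitely often and $q=Q(\mathbf x,\cdot)$. By (A2), rule (5) is eventually always defined, and Lemma 2 gives the limiting proportions.
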